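\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\px}{\mathcal{P}_x}
\newcommand{\py}{\mathcal{P}_y}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Quantum Linear Regression by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Wang's theorem on quantum linear regression. The theorem says that the $d$ least-squares parameters of a balanced data set can be found in classical form, each to within $\epsilon$, by a gate-efficient algorithm with $\tilde O(d^{2.5}\kappa^3/\delta^2)$ queries, where $\kappa$ bounds the condition number and $\delta=\min\{\epsilon,1/d\}$. The only quantum subroutine in our proof is approximate counting. Up to scaling and rounding, each coefficient of the normal equations is the difference between the sizes of two sets. These sets are small by the Cauchy--Schwarz inequality, and small sets are cheap to count. The resulting query bound, $O(d^{3.5}\kappa^3\log(2d)/\delta)$, is never larger than Wang's. Moreover, the error is controlled in the Euclidean norm, and the model need not fit the data well.
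\end{abstract}

\maketitle

\section{Introduction}

\emph{Linear regression} summarizes $N$ observations by $d$ parameters, which are usually chosen by the method of \emph{least squares}. When $N$ is much larger than $d$, almost all the work lies in reading the data. A quantum computer can query the data in superposition, and one may hope that it finds the parameters at a cost that barely depends on $N$.

Wiebe, Braun and Lloyd \cite{wbl} began the study of this question. They used the linear system algorithm of Harrow, Hassidim and Lloyd \cite{hhl} to encode the parameters in a quantum state. Wang \cite{wang} asked for the parameters themselves, given oracles for the entries of a \emph{balanced} data set. The main theorem of that paper (Theorem 2 of Ref.~\cite{wang}) is that each parameter can be found to within $\epsilon$ by a gate-efficient algorithm that makes
\begin{equation}
O\left(\frac{d^{2.5}\kappa^3}{\delta^2}\polylog\frac{d\kappa}{\delta}\right)
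\label{eq:wang}
\end{equation}
queries, where $\kappa$ bounds the condition number of the design matrix and $\delta=\min\{\epsilon,1/d\}$. The proof simulates a dense Hamiltonian by qubitization \cite{lc} and inverts it by a linear combination of unitaries \cite{cks}. Three separate procedures then recover the magnitudes of the parameters, their relative signs, and a global sign. Chakraborty, Gily\'en and Jeffery \cite{cgj} later made the inversion faster and more modular. Their method still rests on a quantum linear system solver, whose output state must afterwards be read out.

Kaneko, Miyamoto, Takeda and Yoshino (KMTY) \cite{kmty} proposed a more elementary plan: estimate the coefficients of the normal equations by amplitude estimation, and solve these equations classically. Their algorithm makes $O(\max\{d^{1.5}\kappa^4/\epsilon,\,d\kappa^2\}\,d^2\log d)$ queries, assuming that all data lie in $[0,1]$ and that the mean square of every predictor is bounded below by a constant. This does not yield Wang's theorem, because the hypotheses exclude some of Wang's instances and the power of $\kappa$ is too high.

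In this paper, we prove Wang's theorem in full by a simpler version of this plan. The argument consists of one lemma about inner products and two inequalities about the normal equations. We use no Hamiltonian simulation, quantum matrix inversion or sign recovery, and we never load the data into amplitudes.

The one quantum result we rely on is the counting algorithm of Brassard, H{\o}yer, Mosca and Tapp \cite{bhmt}, a special case of the amplitude estimation that Wang and KMTY also use. We turn sums into counts by the thresholding device of Abrams and Williams \cite{aw}. We treat positive and negative terms separately, which is also a known device (see, e.g., Refs.~\cite{montanaro,cdw}).

The work of KMTY is the closest to ours, and the overall plan is theirs. Our proof departs from it in three ways. First, KMTY load each product of two entries into an amplitude by a square root and a controlled rotation. We only compare the product with an integer, and we allow entries of both signs. Second, we exploit the fact that the sets being counted are small. This saves a factor of $\sqrt d$, without which we would exceed the bound (\ref{eq:wang}) for $\delta$ near $1/d$. Third, we evaluate the estimated equations at the true solution, whose norm is at most $\kappa$. This gives the required factor $\kappa^3$ directly.

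Section \ref{sec:prelim} fixes the notation and states the problem. Section \ref{sec:count} shows how to estimate an inner product by counting. Section \ref{sec:fit} proves the theorem, and Section \ref{sec:discuss} closes with some comments.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $[n]:=\{1,\dots,n\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. For matrices, $\|\cdot\|$ is the spectral norm, which is at most the Frobenius norm $\|\cdot\|_{\mathrm F}$.

Fix a constant $c\ge1$. Following Ref.~\cite{wang}, we call a matrix $\bX\in\mathbb R^{N\times d}$ with rows $\bx_1^T,\dots,\bx_N^T$, or a vector $\by\in\mathbb R^N$, \emph{balanced} if
\begin{equation}
\max_i\|\bx_i\|\le\frac{c\,\|\bX\|_{\mathrm F}}{\sqrt N},
\quad\text{respectively}\quad
\|\by\|_\infty\le\frac{c\,\|\by\|}{\sqrt N}.
\end{equation}

\subsection{Linear Regression}

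Let $\bX\in\mathbb R^{N\times d}$ be a \emph{design matrix} with $N\ge d$ and singular values in $[1/\kappa,1]$, and let $\by\in\mathbb R^N$ be a \emph{response vector} of norm $1$. The minimizer of $\|\bX\beta-\by\|$ is $\hat\beta=\bX^+\by$, where $\bX^+$ is the pseudoinverse. It satisfies the \emph{normal equations}
\begin{equation}
\bG\hat\beta=\bb,\qquad \bG:=\bX^T\bX,\quad \bb:=\bX^T\by.
\label{eq:normal}
\end{equation}
The bounds on the singular values give
\begin{equation}
\|\hat\beta\|\le\kappa,\qquad
\|\bG\bz\|\ge\frac{\|\bz\|}{\kappa^2}\quad\text{for all }\bz\in\mathbb R^d.
\label{eq:cond}
\end{equation}
They also show that every column of $\bX$ has norm at most $1$, so that $\|\bX\|_{\mathrm F}\le\sqrt d$. Hence, if $\bX$ and $\by$ are balanced and $\bu$ is either $\by$ or a column of $\bX$, then
\begin{equation}
\|\bu\|\le1,\qquad \|\bu\|_\infty\le\frac{B}{\sqrt N},\qquad B:=\lceil c\sqrt d\,\rceil.
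\label{eq:column}
\end{equation}

\subsection{Problem Statement}

We work in the model of Ref.~\cite{wang}. The numbers $N$, $d$, $\kappa$ and $c$ are known, and the data are supplied by two oracles,
\begin{align}
\px&:\ |i\rangle|j\rangle|z\rangle\mapsto|i\rangle|j\rangle|z\oplus x_{i,j}\rangle,\\
\py&:\ |i\rangle|z\rangle\mapsto|i\rangle|z\oplus y_i\rangle.
\end{align}
The oracles run in time $\polylog N$, so each entry is a number with $\polylog N$ bits. A \emph{query} is one use of either oracle. An algorithm with $Q$ queries is \emph{gate-efficient} if it uses $O(Q\polylog(QN))$ two-qubit gates.

\begin{problem}[LR-P \cite{wang}]
The input consists of $\epsilon>0$ and oracles for a balanced matrix $\bX\in\mathbb R^{N\times d}$ with singular values in $[1/\kappa,1]$ and a balanced unit vector $\by\in\mathbb R^N$. The pair $(\bX,\by)$ is promised to be \emph{well-behaved}, meaning that $\|\bX\hat\beta\|^2=\Omega(1)$. The task is to find, with probability at least $2/3$, a vector $\beta\in\mathbb R^d$ such that $\|\beta-\hat\beta\|_\infty\le\epsilon$.
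\end{problem}

We will not need the promise that $(\bX,\by)$ is well-behaved.

\section{Quantum Counting}
\label{sec:count}

By a \emph{membership test} for a set $S$ we mean the (controlled) operation that multiplies a basis state by $-1$ exactly when its label lies in $S$.

\begin{theorem}[Adapted from Theorem 12 of Ref.~\cite{bhmt}]
\label{thm:count}
Let $S$ be a subset of a known set of size $K$, and let $M$ be a positive integer. There is a quantum algorithm that uses $O(M)$ membership tests and $O(M\polylog(KM))$ further two-qubit gates, and outputs an integer $s$ such that, with probability at least $3/4$,
\begin{equation}
\bigl|s-|S|\bigr|\le\frac{\sqrt{K|S|}}{M}+\frac{K}{M^2}+1.
\label{eq:count}
\end{equation}
\end{theorem}

The original statement is that $M'$ Grover iterations estimate a success probability $a$ to within $2\pi\sqrt{a(1-a)}/M'+\pi^2/M'^2$, with probability at least $8/\pi^2$. To obtain the form above, pad the ground set until its size is a power of two $K'\le2K$, and start from the uniform superposition, so that $a=|S|/K'$. Take $M'$ to be the least power of two with $M'\ge9M$, multiply the estimate by $K'$, and round it to an integer.

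The first term in Eq.~(\ref{eq:count}) is what makes small sets cheap to count. The next lemma takes advantage of it.

\begin{lemma}
\label{lem:ip}
Let $\bX$ and $\by$ be as in LR-P, and let each of $\bu$, $\bv$ be $\by$ or a column of $\bX$. For any $\eta,\gamma\in(0,1/2]$, a gate-efficient algorithm with
\[
O\left(\frac{\sqrt d}{\eta}\log\frac1\gamma\right)
\]
queries estimates $\bu^T\bv$ to within $\eta$, with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Put $T:=\lceil7/\eta\rceil$ and $w_i:=NT\,u_iv_i$. By Eq.~(\ref{eq:column}) and the Cauchy--Schwarz inequality,
\begin{equation}
|w_i|\le B^2T,\qquad \sum_{i=1}^N|w_i|\le NT.
\end{equation}
Consider the two sets
\begin{equation}
S_\pm:=\bigl\{(i,t)\in[N]\times[B^2T]\ :\ t\le\pm w_i\bigr\}.
\end{equation}
An index $i$ contributes $\lfloor|w_i|\rfloor$ pairs to the set labelled by the sign of $w_i$, and none to the other. Therefore $|S_\pm|\le NT$ and
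\begin{equation}
\bigl|\,|S_+|-|S_-|-NT\,\bu^T\bv\,\bigr|\le N.
\label{eq:round}
\end{equation}

Apply Theorem \ref{thm:count} to each set, with $K=NB^2T$ and $M=BT$. The error bound (\ref{eq:count}) is at most
\begin{equation}
\frac{\sqrt{NB^2T\cdot NT}}{BT}+\frac{NB^2T}{(BT)^2}+1=N+\frac NT+1\le3N.
\end{equation}
Let $s_\pm$ be the median of an odd number $O(\log(1/\gamma))$ of independent runs. By the Chernoff bound, with probability at least $1-\gamma$ both medians are within $3N$ of the true sizes. In that case Eq.~(\ref{eq:round}) shows that $(s_+-s_-)/(NT)$ is within $7/T\le\eta$ of $\bu^T\bv$.

A membership test reads $u_i$ and $v_i$, compares $t$ with $\pm w_i$, applies the phase, and uncomputes. This takes four queries and $\polylog(NBT)$ gates. There are $O(BT\log(1/\gamma))$ tests, and $BT=O(\sqrt d/\eta)$.
\end{proof}

We remark that, up to logarithmic factors, this query bound also follows from Montanaro's estimator for random variables of bounded variance \cite{montanaro}. The proof above shows that plain counting suffices here.

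\section{Finding the Least-Squares Fit}
\label{sec:fit}

Every entry of $\bG$ and $\bb$ is an inner product of the kind treated in Lemma \ref{lem:ip}. So we can estimate the normal equations and solve them.

\begin{theorem}
\label{thm:main}
Let $\delta:=\min\{\epsilon,1/d\}$. There is a gate-efficient quantum algorithm for LR-P whose number of queries is
\[
O\left(\frac{d^{3.5}\kappa^3}{\delta}\log(2d)\right),
\text{ and hence }
O\left(\frac{d^{2.5}\kappa^3}{\delta^2}\log(2d)\right).
\]
With probability at least $2/3$ its output satisfies $\|\beta-\hat\beta\|\le\delta$, whether or not $(\bX,\by)$ is well-behaved.
\end{theorem}

\begin{proof}
\textbf{Algorithm:} Put $\eta:=\delta/(4d\kappa^3)$ and $\gamma:=1/(6d^2)$.
\begin{enumerate}
\item Estimate each entry of $\bG$ and $\bb$ by Lemma \ref{lem:ip}. Call the results $\tilde\bG$ and $\tilde\bb$.
\item Solve $\tilde\bG\beta=\tilde\bb$ classically and output $\beta$. (If $\tilde\bG$ is singular, output $0$.)
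\end{enumerate}

\textbf{Correctness:} With probability at least $1-(d^2+d)\gamma\ge2/3$, all the estimates are accurate to within $\eta$. Suppose this happens. Then $\|\tilde\bG-\bG\|\le d\eta$ and $\|\tilde\bb-\bb\|\le d\eta$. Since $d\eta\le1/(2\kappa^2)$, Eq.~(\ref{eq:cond}) gives
\begin{equation}
\|\tilde\bG\bz\|\ge\frac{\|\bz\|}{2\kappa^2}\quad\text{for all }\bz\in\mathbb R^d.
\end{equation}
In particular, $\tilde\bG$ is invertible. Taking $\bz=\beta-\hat\beta$ and using $\bG\hat\beta=\bb$ and $\|\hat\beta\|\le\kappa$, we obtain
\begin{align}
\|\beta-\hat\beta\|
&\le2\kappa^2\,\bigl\|(\tilde\bb-\bb)-(\tilde\bG-\bG)\hat\beta\bigr\|\nonumber\\
&\le2\kappa^2\,d\eta\,(1+\kappa)\le\delta.
\end{align}
It follows that $\|\beta-\hat\beta\|_\infty\le\epsilon$.

\textbf{Complexity:} Step 1 consists of $d^2+d$ runs of a gate-efficient algorithm. Altogether they make
\begin{equation}
O\left(d^2\cdot\frac{\sqrt d}{\eta}\log(2d)\right)
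=O\left(\frac{d^{3.5}\kappa^3}{\delta}\log(2d)\right)
\end{equation}
queries, and the second bound follows from $d\le1/\delta$. Step 2 is Gaussian elimination, which takes $O(d^3)$ arithmetic operations and no queries.
\end{proof}

The algorithm remains gate-efficient if the bit operations of Step 2 are counted as gates. All the estimates have the common denominator $NT$, so Step 2 solves a system with integer coefficients of $O(\log(NBT))$ bits. Fraction-free elimination \cite{bareiss} with fast integer arithmetic does this exactly in $d^4\polylog(NBT)$ bit operations, whereas Step 1 already makes $\Omega(d^{4.5})$ queries.

\section{Discussion}
\label{sec:discuss}

We have derived the main theorem of Ref.~\cite{wang} from quantum counting alone. The proof is short because all the linear algebra is done classically. When the solution is held in a quantum state, amplitude estimation reveals only the absolute values of its entries. Recovering their signs takes up much of Wang's proof, and it is there that the data must be well-behaved. In our algorithm the only signs to be determined are those of the products $u_iv_i$, which the oracles provide.

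The analysis of the error and of the number of queries works for any $\delta\in(0,1]$. So for $\epsilon\le1$, a Euclidean error of $\epsilon$ costs $O(d^{3.5}\kappa^3\log(2d)/\epsilon)$ queries. We do not claim that these exponents are optimal.

Ref.~\cite{wang} contains two further results, a faster algorithm for estimating the quality of the fit and a lower bound in terms of $\kappa$. They play no role in the main theorem, and we have not reproved them. It would be interesting to know whether counting alone can also match Wang's bound of $\tilde O(d^{1.5}\kappa/\epsilon)$ queries for the quality of the fit.

\end{document}
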